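# Elliptic Regularity and Second Order Regularization on Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Calderón–Zygmund inequality that holds on every weighted graph. Each of the $n$ vertices can be given a tangent space of dimension at most $\log_2 n$ such that the gradients of any function $f$ lie within total $\ell_1$ distance $O(\log^2 n)\|Lf\|_1$ of these spaces. In dimension below $k$ the constant is $O(n^{1/k}\log^2 n)$, which is optimal up to logarithms. It follows that, after an arbitrarily small increase of its vertex measure, every graph has a reweighted subgraph of nearly linear size that preserves all kernels whose regularization function grows at most quadratically. Unweighted regular graphs need no change of measure. For faster growth the result fails.

## 1 Introduction

Smola and Kondor [2003] proposed to measure the smoothness of a function on a graph by $\langle f,r(L)f\rangle$, where $L$ is the graph Laplacian and $r$ is increasing. Their model was regularization on $\mathbb R^d$. There, penalizing the Laplacian is justified by elliptic regularity: although it is only the trace of the Hessian, it controls all second derivatives [Calderón and Zygmund, 1952]. A function with a small Laplacian is therefore locally almost affine.

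Second order penalties on graphs have since become common, partly because first order ones degenerate on large samples [Nadler et al., 2009]. They appear in iterated Laplacian methods [Zhou and Belkin, 2011], trend filtering [Wang et al., 2016] and Matérn processes [Borovitskiy et al., 2021]. On a general graph, however, it is unclear what they control. The equation $(Lf)(v)=0$ is a single constraint on possibly thousands of differences, and there are no coordinates in which $f$ could be affine.

In this paper we show that such coordinates always exist, and that $\log_2 n$ of them per vertex suffice. Classical finite dimensionality theorems for tangent spaces and harmonic functions assume volume growth bounds and Poincaré inequalities [Colding and Minicozzi, 1997, Cheeger, 1999, Kleiner, 2010]. The closest results we know for general graphs concern first derivatives: the localization of electrical flows [Schild et al., 2018] and the weak type bound for the Riesz transform [Wang, 2026]. Our inequality is of second order and assumes nothing about degrees, weights or geometry.

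The inequality also has a computational use. Kernels are cheap to apply on sparse graphs, and spectral sparsifiers [Spielman and Teng, 2011, Batson et al., 2012] provide a sparse graph with almost the same form $\langle f,Lf\rangle$. Later refinements preserve random walk polynomials [Cheng et al., 2015, Ahmadinejad et al., 2023], which still vanish to first order at the bottom of the spectrum. These guarantees do not control $\langle f,L^2f\rangle$. By making the subgraph exact on the tangent spaces we reach order two, and we show that this is the limit.

**Outline of the Paper:** Section 2 constructs the tangent spaces and shows that grids are essentially the worst case. Section 3 draws the consequences for regularization operators and kernels. Sparse subgraphs and lower bounds are the subject of Section 4. Directed graphs are treated in Appendix A.

## 2 Gradients and Tangent Spaces

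Let $G$ be a connected undirected graph on a set $V$ of $n\ge2$ vertices, with arbitrary nonnegative weights $W=(w_{uv})$, degree matrix $D$ and **Laplacian** $L=D-W$. We write $e_v$ for the standard basis vectors and $C$ for absolute constants that may change from line to line. Every $f:V\to\mathbb R$ satisfies

$$\sum_v (Lf)(v)=0. \tag{1}$$

The **gradient** of $f$ at $v$ is the vector

$$\nabla_v f:=\big(w_{vu}(f(u)-f(v))\big)_{u\in V},$$

whose entries sum to $-(Lf)(v)$. For a subspace $T\subseteq\mathbb R^V$ put $\operatorname{dist}(x,T):=\min_{t\in T}\|x-t\|_1$.

Suppose for a moment that $G$ is a neighborhood graph on points of $\mathbb R^d$, and let $T_v$ be spanned by the gradients of the $d$ coordinates. Then

$$|\nabla^2f|(v):=\operatorname{dist}(\nabla_vf,T_v) \tag{2}$$

is the error of the best first order Taylor expansion at $v$. It plays the part of the norm of the Hessian. On an abstract graph we keep (2) as a definition and look for suitable **tangent spaces** $T_v$. They must have small dimension and must not depend on $f$.

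**Theorem 1 (Calderón–Zygmund Inequality on Graphs).** *For every $G$ and every integer $k\ge1$ there are subspaces $T_v$, each spanned by at most $k-1$ gradients at $v$, such that*

$$\sum_v\operatorname{dist}(\nabla_vf,T_v)\le C\,n^{1/k}\log^2 n\;\|Lf\|_1\quad\text{for all } f:V\to\mathbb R. \tag{3}$$

*In particular, dimension $\lfloor\log_2n\rfloor$ suffices for a constant $O(\log^2n)$.*

Before proving this, we check that the dependence on $k$ is right.

**Theorem 2 (Lower Bound for Grids).** *On the grid $\{1,\dots,q\}^k$ with $q\ge2$, no spaces of dimension below $k$ satisfy (3) with a constant smaller than $n^{1/k}/(2k)$.*

**Proof** The coordinate functions satisfy $\|Lx_i\|_1=2n/q$. At each $v$ the vectors $\nabla_vx_i$ have disjoint supports and norm at least 1. Some combination $\sum_i a_i\operatorname{sign}(\nabla_vx_i)$ with $\max_i|a_i|=1$ is orthogonal to $T_v$. Pairing with it gives $\operatorname{dist}(\nabla_vx_i,T_v)\ge1$ for some $i$. Summing over $v$ and $i$, the distances total at least $n$, while the norms $\|Lx_i\|_1$ total $2kn/q$. ■

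Thus the dimension needed for a polylogarithmic constant is $\Theta(\log n/\log\log n)$ in the worst case.

The proof of Theorem 1 starts from a simple fact. When one function touches another from above at $v$, the difference of their gradients has entries of one sign, so its norm is a difference of Laplacians. This is the contact argument of Aleksandrov, Bakelman and Pucci (see Kuo and Trudinger [1990] for a discrete version). We distribute the contacts evenly among the vertices, as in semi-discrete transport [Aurenhammer et al., 1998].

**Lemma 1 (Balanced Contact).** *For any nonempty finite family of functions $(f_\gamma)_{\gamma\in\Gamma}$ there are a function $c$ and sets $\Gamma_v\subseteq\Gamma$ with $|\Gamma_v|\ge|\Gamma|/n$ such that*

$$\|\nabla_vc-\nabla_vf_\gamma\|_1=(Lf_\gamma)(v)-(Lc)(v)\quad\text{for all }\gamma\in\Gamma_v .$$

**Proof** Consider

$$\Psi(c):=\frac1{|\Gamma|}\sum_\gamma\max_v\big(f_\gamma(v)-c(v)\big)+\frac1n\sum_vc(v).$$

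This function is continuous, is unchanged by adding a constant to $c$, and tends to infinity on the functions of mean zero. So it has a minimizer $c$. Let $\Gamma_v$ consist of those $\gamma$ for which $f_\gamma-c$ attains its maximum at $v$, ties included. Lowering $c(v)$ by a small $t>0$ changes $\Psi$ by $t(|\Gamma_v|/|\Gamma|-1/n)$, which must be nonnegative. For $\gamma\in\Gamma_v$ the entries of $\nabla_v(c-f_\gamma)$ are nonnegative, and their sum is $(Lf_\gamma-Lc)(v)$. ■

The next lemma says that any $k$ gradients at a vertex are close to being dependent, on average over the vertices. It is an elementary relative of the compensated integrability inequalities of Serre [2018, 2021], which suggested it.

**Lemma 2 (Approximate Dependence).** *Let $f_1,\dots,f_s$ be functions, let $q,k$ be positive integers with $q^k>n$, and let each vertex be given a set $I_v\subseteq\{1,\dots,s\}$ of size $k$. Then there are nonzero integer vectors $a^v$, supported on $I_v$, with*

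$$\sum_v\Big\|\sum_{i\in I_v}a_i^v\,\nabla_vf_i\Big\|_1\le(q-1)\sum_{i=1}^s\|Lf_i\|_1 .$$

**Proof** Apply Lemma 1 to $f_\gamma=\sum_i\gamma_if_i$, where each $\gamma_i$ runs from $-\frac{q-1}2$ to $\frac{q-1}2$ in steps of 1. Since $|\Gamma_v|\ge q^s/n>q^{s-k}$, two distinct elements $\gamma,\gamma'$ of $\Gamma_v$ agree outside $I_v$. Put $a^v=\gamma-\gamma'$. By the triangle inequality,

$$\|\nabla_v(f_\gamma-f_{\gamma'})\|_1\le (Lf_\gamma+Lf_{\gamma'}-2Lc)(v)\le(q-1)\sum_i|(Lf_i)(v)|-2(Lc)(v).$$

Sum over $v$ and apply (1) to $c$. ■

It remains to pass from $k$ functions to all functions. Let $g_y$ solve $Lg_y=e_y-\frac1n\mathbf 1$. Then $\|Lg_y\|_1\le2$, and by (1) every $f$ can be written as

$$f=\text{const}+\sum_y(Lf)(y)\,g_y. \tag{4}$$

We first treat these Green's functions on average. Each vertex will choose its space by adaptive sampling [Deshpande et al., 2006]. The choices are coupled through shared exponential variables, a device familiar from sketching [Andoni, 2017].

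**Lemma 3 (Tangent Spaces on Average).** *Let $k\le\log_2n+1$ and let $\pi$ be a probability vector on $V$. There are spaces $T_v$, each spanned by at most $k-1$ of the vectors $\nabla_vg_y$, with*

$$\sum_y\pi_y\sum_v\operatorname{dist}(\nabla_vg_y,T_v)\le A_0:=Cn^{1/k}\log^2n .$$

**Proof** Write $R_v(S):=\sum_y\pi_y\operatorname{dist}(\nabla_vg_y,S)$. For $j=1,\dots,J$ and $y\in V$ draw independent exponential variables $\xi_{jy}$ of mean 1, and set $f_{jy}:=\pi_yg_y/\xi_{jy}$.

Each vertex keeps a list $I_v$, initially empty, and the span $S_v$ of the gradients $\nabla_vf_i$ with $i\in I_v$. In round $j$, if $|I_v|<k$ and some $y$ satisfies

$$\operatorname{dist}(\nabla_vf_{jy},S_v)\ge R_v(S_v), \tag{5}$$

then $v$ appends one such pair $(j,y)$ to its list. If $R_v(S_v)=0$, every $y$ qualifies. Otherwise, given the earlier rounds, the probability that none does is

$$\prod_y\exp\Big(-\frac{\pi_y\operatorname{dist}(\nabla_vg_y,S_v)}{R_v(S_v)}\Big)=e^{-1}.$$

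For $J=\lceil C\log n\rceil$, Chernoff's bound and a union bound show that all lists reach length $k$ with probability at least $3/4$.

With probability at least $7/8$ all $\xi_{jy}$ exceed $t:=1/(8nJ)$. Moreover $\mathbb E[\xi^{-1}1_{\xi>t}]\le1+\log(1/t)$. By Markov's inequality, with probability at least $3/4$,

$$\sum_{j,y}\|Lf_{jy}\|_1\le2\sum_{j,y}\pi_y/\xi_{jy}\le C\log^2n. \tag{6}$$

Fix an outcome with full lists for which (6) holds, and let $T_v$ be spanned by the gradients of the first $k-1$ members of $I_v$.

Take any nonzero integer combination of the $k$ listed gradients. Consider its last term with nonzero coefficient, and let $S\subseteq T_v$ be the span of the gradients listed before it. By (5), the combination has distance at least $R_v(S)\ge R_v(T_v)$ from $S$, so its norm is at least $R_v(T_v)$. Lemma 2 with $q=\lfloor n^{1/k}\rfloor+1$, together with (6), gives $\sum_vR_v(T_v)\le A_0$. ■

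**Proof of Theorem 1** We may assume $k\le\lfloor\log_2n\rfloor+1$, since $n^{1/k}<2$ at that value.

First we bound a single gradient. Given $f$ and $v$, the function $h=|f-f(v)|$ satisfies $(Lh)(v)=-\|\nabla_vf\|_1$. By convexity of the absolute value, $Lh\le|Lf|$ everywhere. Applying (1) to $h$ gives $\|\nabla_vf\|_1\le\|Lf\|_1$. In particular, $\operatorname{dist}(\nabla_vg_y,T)\le2$ for every subspace $T$.

Only finitely many families $(T_v)$ can occur in Lemma 3. By the minimax theorem there is a distribution on them under which

$$F_y:=\sum_v\operatorname{dist}(\nabla_vg_y,T_v)$$

has mean at most $A_0$ for every $y$. Now draw the spaces $T_v$ *independently*, each from its marginal distribution. The means are unchanged, and each $F_y$ is a sum of independent variables in $[0,2]$. Since $e^{x/2}\le1+x$ on this interval, $\mathbb E\sum_ye^{F_y/2}\le ne^{A_0}$. Hence some outcome has $F_y\le2A_0+2\log n$ for all $y$. Inequality (3) follows from (4), because the distance to a subspace is a seminorm. ■

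## 3 Regularization

From now on we fix tangent spaces of dimension at most $\log_2n$. By Theorem 1 and (4), the matrix $Z_{vy}:=\operatorname{dist}(\nabla_vg_y,T_v)$ satisfies

$$|\nabla^2f|\le Z\,|Lf|\quad\text{and}\quad\sum_vZ_{vy}\le A\ \text{ for all }y,\qquad\text{where }1\le A=O(\log^2n). \tag{7}$$

### 3.1 Regularity in $L_p$

Norms other than $\ell_1$ depend on a choice of measure. Given positive **masses** $\omega_v$, put $\Omega=\operatorname{diag}(\omega)$ and

$$\Delta:=\Omega^{-1}L,\qquad\|f\|_{p,\omega}^p:=\sum_v\omega_v|f(v)|^p .$$

The operator $\Delta$ is self-adjoint on $L_2(\omega)$. Unit masses give $L$. Taking the degrees as masses gives an operator unitarily equivalent to the **normalized Laplacian** $\tilde L=D^{-1/2}LD^{-1/2}$.

A change of density in the manner of Johnson and Jones [1978] extends Theorem 1 to all $p$.

**Corollary 1.** *For any positive masses $m$ and $0<\eta\le1$ there are masses $\omega$ with*

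$$\omega\ge m,\qquad\sum_v\omega_v\le(1+\eta)\sum_vm_v,\qquad Z\omega\le\frac{2A}\eta\,\omega. \tag{8}$$

*For these masses, all $f$ and all $1\le p\le\infty$,*

$$\big\|\Omega^{-1}|\nabla^2f|\big\|_{p,\omega}\le\frac{2A}{\eta}\,\|\Delta f\|_{p,\omega}.$$

**Proof** By (7), the series $\omega=\sum_{j\ge0}(\eta Z/2A)^jm$ converges and satisfies (8). The operator $\Omega^{-1}Z\Omega$ has norm at most $A$ on $L_1(\omega)$ and at most $2A/\eta$ on $L_\infty$. Interpolate, and apply it to $|\Delta f|$. ■

When $m$ is the degree vector, passing to $\omega$ means adding self-loops whose total weight is at most an $\eta$ fraction of the volume. This leaves $\langle f,Lf\rangle$ unchanged. Degrees are inflated in a similar way in regularized spectral clustering [Qin and Rohe, 2013].

### 3.2 Regularity at the Scale of a Kernel

If all degrees are below $\log_2n$, the spaces $T_v$ can simply contain every gradient. The theorem is still informative for such graphs, because it can be applied to larger neighborhoods.

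**Corollary 2.** *Let $K$ be the diffusion kernel $e^{-tL}$ or the regularized Laplacian kernel $(I+tL)^{-1}$, with $t>0$. Each vertex $v$ has a space $\mathcal A_v$ of functions, of dimension at most $1+\log_2n$, such that for all $f$*

$$\sum_v\ \min_{\phi\in\mathcal A_v}\ \sum_uK_{vu}\,|f(u)-\phi(u)|\le C\,t\log^2n\;\|Lf\|_1 .$$

**Proof** The matrix $K$ is symmetric, entrywise positive and stochastic. It is therefore the weight matrix of a connected graph with Laplacian $I-K$. Apply Theorem 1 to that graph, and let $\mathcal A_v$ be spanned by $\mathbf 1$ and the functions whose gradients span $T_v$. Finally, $I-K$ equals $\int_0^te^{-sL}L\,ds$ or $tKL$, so $\|(I-K)f\|_1\le t\|Lf\|_1$. ■

So on any graph and at any bandwidth, a function with a small trend filtering penalty $\|Lf\|_1$ is well fitted by local regression on logarithmically many fixed features.

### 3.3 Kernels of Order Two

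A regularization function $r\ge0$ defines the operator $r(\Delta)$, whose pseudo-inverse is the associated kernel. We say that $r$ has **order at most two** if it is nondecreasing and $r(\lambda)/\lambda^2$ is positive and nonincreasing for $\lambda>0$. Examples, for any $\sigma$ and $0<\alpha\le2$, are

$$r(\lambda)=1+\sigma^2\lambda\qquad\text{(Regularized Laplacian)}$$
$$r(\lambda)=\lambda^\alpha\qquad\text{(Fractional and Biharmonic Splines)}$$
$$r(\lambda)=(1+\sigma^2\lambda)^\alpha\qquad\text{(Matérn)}.$$

Let $H$ be a second graph with the same vertices and masses. The whole family is governed by the single condition

$$\|\Delta_Hf-\Delta f\|_{2,\omega}\le\varepsilon\,\|\Delta f\|_{2,\omega}\quad\text{for all }f. \tag{9}$$

To show this we use three known facts about the operator norm of matrices of size $O(n)$.

- If $\chi$ is a positive definite function on $\mathbb R$, entrywise multiplication by $\chi(a_i-b_j)$ increases the norm by a factor of at most $\chi(0)$. By Pólya's criterion, this applies to continuous even functions that are convex on $[0,\infty)$ and vanish at infinity.
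- Block triangular truncation increases the norm by a factor $O(\log n)$ [Kwapień and Pełczyński, 1970].
- For symmetric $M,M'$ and Lipschitz $q$, we have $\|q(M')X-Xq(M)\|\le C\log n\cdot\operatorname{Lip}(q)\,\|M'X-XM\|$. Caspers et al. [2014] prove the commutator estimate in the Schatten $p$-norm with constant $Cp^2/(p-1)$. Apply it to $M'\oplus M$ with $p=2+\log n$.

**Theorem 3 (Stability of Kernels).** *Suppose (9) holds with $\varepsilon<1$. If $r$ has order at most two and $q=\sqrt r$, then*

$$\|q(\Delta_H)f-q(\Delta)f\|_{2,\omega}\le C\varepsilon\log n\;\|q(\Delta)f\|_{2,\omega}\quad\text{for all }f.$$

**Proof** Both $\Delta$ and $\Delta_H$ have the constants as their null space, so we work on its orthogonal complement. Let $\mu_i$ and $\lambda_j$ be the eigenvalues of $\Delta_H$ and $\Delta$, and let $U_{ij}$ be the inner products of their eigenvectors. By (9), the matrix $Y_{ij}=(\mu_i/\lambda_j-1)U_{ij}$ has norm at most $\varepsilon$. We must bound the matrix $(q(\mu_i)/q(\lambda_j)-1)U_{ij}$. Group the eigenvalues into dyadic intervals $[2^a,2^{a+1})$.

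Where the interval of $\mu$ lies at least two above, or at least two below, that of $\lambda$, our matrix is $Y$ multiplied entrywise by

$$\frac{\frac{q(\mu)/\mu}{q(\lambda)/\lambda}-\frac\lambda\mu}{1-\frac\lambda\mu}\qquad\text{or}\qquad\frac{1-\frac{q(\mu)}{q(\lambda)}}{1-\frac\mu\lambda},$$

respectively. By monotonicity, each ratio in the numerators has the form $e^{-|\varphi(\mu)-\varphi(\lambda)|}$ for some function $\varphi$. The reciprocal of either denominator is $1+\chi(\log\mu-\log\lambda)$, where $\chi(t)=1/(e^{|t|}-1)$ for $|t|\ge\log2$, continued to $0$ along its tangents. The first two facts bound these parts by $C\varepsilon\log n$.

Three block diagonals remain, and it suffices to bound each block. Let $X$ be the product of the spectral projections of $\Delta_H$ and $\Delta$ for such a block, with $\lambda\in[2^a,2^{a+1})$. Then $\|\Delta_HX-X\Delta\|\le2^{a+1}\varepsilon$. On $[2^{a-1},2^{a+2}]$ the function $q$ has Lipschitz constant at most $2^{1-a}q(2^a)$. The third fact gives $\|q(\Delta_H)X-Xq(\Delta)\|\le C\varepsilon\,q(2^a)\log n$. Multiplying on the right by $q(\Delta)^{-1}$ removes the factor $q(2^a)$. ■

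Condition (9) also controls Poisson's equation. If $\Delta x=\Delta_Hx_H$ and both solutions have $\omega$-mean zero, then $x-x_H=\Delta^{-1}(\Delta_H-\Delta)x_H$. Taking adjoints in (9) gives $\|x-x_H\|_{2,\omega}\le\varepsilon\|x_H\|_{2,\omega}$, whatever the condition number.

## 4 Sparse Subgraphs

Independent sampling of edges does not give (9). Suppose each edge of an unweighted graph is deleted or doubled with equal probability. Then $\mathbb E\|L_Hf-Lf\|_2^2=2\langle f,Lf\rangle$, so an eigenvector with small eigenvalue $\lambda$ suffers a mean squared relative error of $2/\lambda$. The sampling error is of the size of the gradient, whereas it should be of the size of the Hessian. We therefore require it to vanish on the tangent spaces.

### 4.1 Rounding under Linear Constraints

The following tool is a variant of the discrepancy walks used for sparsification by Reis and Rothvoss [2020] and Lau et al. [2024], with a variance term like that of Bansal [2019].

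**Lemma 4 (Constrained Rounding).** *Let $X_1,\dots,X_M$ be $n\times n$ matrices, $p\in(0,1]^M$, and $S\subseteq\mathbb R^M$ a subspace of codimension $s$. Suppose that, with $e$ ranging over the indices with $p_e<1$,*

$$\|X_e\|\le\tau p_e,\qquad\Big\|\sum_e\frac{X_e^\top X_e}{p_e}\Big\|\le\nu,\qquad\Big\|\sum_e\frac{X_eX_e^\top}{p_e}\Big\|\le\nu .$$

*Then there is $\delta\in S$ with all $\delta_e\ge-1$, and at most $\sum_{e=1}^Mp_e+2s+4$ entries different from $-1$, such that $\|\sum_{e=1}^M\delta_eX_e\|\le C(\tau\log n+\nu/\tau)$.*

**Proof** Set $\delta_e=0$ where $p_e=1$ and discard these indices. For $x\in[0,1]^M$ define

$$B_e=\frac1{5\tau p_e}\begin{pmatrix}0&X_e\\X_e^\top&0\end{pmatrix},\qquad Y(x)=\sum_e(x_e-p_e)B_e+2\sum_ex_e(1-x_e)B_e^2,$$

and $\Phi(x)=\operatorname{tr}e^{Y(x)}$. Then $\|B_e\|\le1/5$ and $\Phi(p)\le2n\,e^{\nu/\tau^2}$. Starting at $x=p$, we move $x$ so that $\sum_e x_e$ stays fixed and $\delta:=(x_e/p_e-1)_e$ stays in $S$. These are $s+1$ linear constraints.

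Let $\xi$ be a direction supported on the $M'$ fractional coordinates of $x$. Along $\xi$ we have $Y'=\sum_e\xi_eC_e$, where $C_e=B_e+2(1-2x_e)B_e^2$ satisfies $C_e^2\preceq2B_e^2$. Also $Y''=-4\sum_e\xi_e^2B_e^2$. Using $\frac{e^a-e^b}{a-b}\le\frac{e^a+e^b}2$ in an eigenbasis of $Y$,

$$\Phi''\le\operatorname{tr}\big(e^Y(Y')^2\big)-4\sum_e\beta_e\xi_e^2,\qquad\beta_e:=\operatorname{tr}(e^YB_e^2).$$

Coordinates with $\beta_e=0$ appear in neither term. In the variables $2\sqrt{\beta_e}\,\xi_e$, the first term is a positive semidefinite form with diagonal at most $1/2$, so at most half of its eigenvalues exceed 1. Hence $\Phi''\le0$ on a subspace of dimension at least $M'/2$.

While $M'>2s+4$, this subspace contains a unit vector $\xi\perp x$ that respects the constraints. Choose its sign so that $\Phi'\le0$. Move a distance $M^{-3}$ along it, stopping early if a coordinate reaches 0 or 1. A full step raises $\|x\|_2^2$ by $M^{-6}$, so there are at most $M^7+M$ steps. Since $\|Y'\|\le\sqrt M$ and $\|Y''\|\le1$, Duhamel's formula and Hölder's inequality give $|\Phi'|\le\sqrt M\,\Phi$ and $|\Phi'''|\le CM^{3/2}\Phi$. Each step thus multiplies $\Phi$ by at most $1+CM^{-15/2}$, and at the end $\Phi(x)\le C\Phi(p)$.

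The final $x$ has at most $2s+4$ fractional coordinates and at most $\sum_e p_e$ coordinates equal to 1. The matrix $\sum_e(x_e-p_e)B_e$ has symmetric spectrum and is dominated by $Y(x)$. Therefore $\|\sum_e\delta_eX_e\|\le5\tau\log\Phi(x)$. ■

### 4.2 Sparsification Theorems

**Theorem 4 (Second Order Sparsifiers).** *Let $G$ be any connected weighted graph with positive masses $m$, and let $0<\varepsilon,\eta<1$. There are masses $\omega\ge m$ with $\sum_v\omega_v\le(1+\eta)\sum_vm_v$, and a reweighted subgraph $H$ with the same weighted degrees as $G$ and*

$$O\big(\eta^{-1}\varepsilon^{-2}\,n\log^5n\big)$$

*edges, such that (9) holds.*

**Proof** Take $\omega$ from (8). Subtract from $\nabla_vg_y$ a nearest point of $T_v$, and call the $u$-th entry of the remainder $z_{vu}(y)$. Thus $\sum_u|z_{vu}(y)|=Z_{vy}$.

Give the edge $e=\{u,v\}$ the weight $(1+\delta_e)w_e$. At each $v$, require $(\delta_{vu})_u$ to be orthogonal to $T_v$ and to $(w_{vu})_u$. These $O(n\log n)$ constraints preserve the degrees, and by (4) they give

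$$(Lf-L_Hf)(v)=\sum_u\delta_{vu}(\nabla_vf)_u=\sum_u\delta_{vu}\,z_{vu}^\top Lf. \tag{10}$$

Since $\|\Delta f\|_{2,\omega}=\|\Omega^{-1/2}Lf\|_2$, it suffices to achieve $\|\sum_e\delta_eX_e\|\le\varepsilon$, where

$$X_e=e_vx_{vu}^\top+e_ux_{uv}^\top,\qquad x_{vu}=\omega_v^{-1/2}\,\Omega^{1/2}z_{vu}.$$

Put $a_{vu}=\|z_{vu}\|_1$ and $b_{vu}=\omega_v^{-1}\sum_y\omega_y|z_{vu}(y)|$. By (7) and (8),

$$\sum_{v,u}a_{vu}\le An,\qquad\sum_ub_{vu}\le2A/\eta\quad\text{for each }v.$$

Moreover $\|x_{vu}\|_2^2\le a_{vu}b_{vu}$, and the Cauchy–Schwarz inequality gives $x_{vu}x_{vu}^\top\preceq b_{vu}\operatorname{diag}|z_{vu}|$. For a parameter $\kappa\ge1$ let

$$p_e=\min\big\{1,\ n^{-2}+\kappa(a_{vu}+a_{uv}+\eta b_{vu}+\eta b_{uv})\big\},$$

so that $\sum_ep_e\le1+3\kappa An$. On the edges with $p_e<1$ we have $\|X_e\|\le p_e/(\kappa\sqrt\eta)$. Summing over these edges, and over both orientations $(v,u)$ of each,

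$$\sum_e\frac{X_e^\top X_e}{p_e}=\sum_{v,u}\frac{x_{vu}x_{vu}^\top}{p_{vu}}\preceq\frac1{\kappa\eta}\sum_{v,u}\operatorname{diag}|z_{vu}|\preceq\frac A{\kappa\eta}I, \tag{11}$$

$$\sum_e\frac{X_eX_e^\top}{p_e}\preceq2\sum_{v,u}\frac{\|x_{vu}\|_2^2}{p_{vu}}\,e_ve_v^\top\preceq\frac2\kappa\sum_{v,u}b_{vu}\,e_ve_v^\top\preceq\frac{4A}{\kappa\eta}I. \tag{12}$$

Apply Lemma 4 with $\tau$ a small multiple of $\varepsilon/\log n$, and with $\kappa$ a sufficiently large multiple of $A\log n/(\eta\varepsilon^2)$. ■

In terms of the normalized Laplacian, the result reads as follows.

**Corollary 3.** *To any connected weighted graph one can add self-loops, of total weight at most $\eta$ times its volume, so that the resulting graph has a reweighted subgraph $H$ with $O(\eta^{-1}\varepsilon^{-2}n\log^7n)$ edges satisfying*

$$(1+\varepsilon)^{-1}\,r(\tilde L)\preceq r(\tilde L_H)\preceq(1+\varepsilon)\,r(\tilde L)$$

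*simultaneously for all $r$ of order at most two. The same inequalities hold for the kernels.*

**Proof** Apply Theorem 4 with the degrees as masses and accuracy $\varepsilon/(C\log n)$. Add a loop of weight $\omega_v-m_v$ at each $v$ in both graphs, and use Theorem 3. The two regularizers have the same null space, so the inequalities pass to their pseudo-inverses. ■

If the degrees of an unweighted graph are comparable, the loops can be omitted.

**Theorem 5 (Nearly Regular Graphs).** *Let $G$ be unweighted with all degrees in $[d,\rho d]$. Then a degree preserving reweighted subgraph with $O_\rho(\varepsilon^{-2}n\log^5n)$ edges satisfies (9), both for unit masses and for the degrees as masses.*

**Proof** The two versions of (9) differ by a factor of at most $\sqrt\rho$ in $\varepsilon$, so we take unit masses. Keep the constraints and the vectors $z_{vu}$ of the previous proof. We have $f=D^{-1}Lf+D^{-1}Wf$ and $LD^{-1}W=WD^{-1}L$. Applying (10) to $D^{-1}Wf$ shows that (10) also holds with $z_{vu}$ replaced by

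$$x_{vu}:=D^{-1}(Wz_{vu}+e_u-e_v),\qquad u\sim v.$$

Define $X_e$ from these vectors. They satisfy

$$\sum_{v,u}|x_{vu}(y)|\le A+2\ \text{ for all }y,\qquad\|x_{vu}\|_2^2\le\frac{2\rho}d\,a_{vu}^2+\frac4{d^2},$$

the latter because the columns of $D^{-1}W$ have squared length at most $\rho/d$. Let

$$p_e=\min\big\{1,\ \kappa(a_{vu}+a_{uv}+\|x_{vu}\|_1+\|x_{uv}\|_1+1/d)\big\},$$

so that $\sum_ep_e=O_\rho(\kappa An)$. On the edges with $p_e<1$ we have $\|X_e\|\le p_e/\kappa$. The inequality $xx^\top\preceq\|x\|_1\operatorname{diag}|x|$ bounds the norm of the sum in (11) by $(A+2)/\kappa$. On these edges also $a_{vu}^2/p_e\le\kappa^{-2}$, so $\|x_{vu}\|_2^2/p_e\le6\rho/(d\kappa)$. Each vertex has at most $\rho d$ neighbors, so the sum in (12) has norm at most $12\rho^2/\kappa$. Lemma 4 applies with $\kappa=O_\rho(A\log n/\varepsilon^2)$. ■

### 4.3 Lower Bounds

In Theorem 4, the change of measure cannot be dropped and the order cannot be raised. This remains so when $H$ is any weighted graph on $V$ and only a constant factor is required.

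**Theorem 6 (Limits of Sparsification).** *The following hold for all large even $n$.*

*(a) There is a graph with fixed masses for which every $H$ with $\frac14\Delta^2\preceq\Delta_H^2\preceq4\Delta^2$ has $\Omega(n^2)$ edges.*

*(b) For each $\alpha>2$ there is a graph such that, for all masses $1\le\omega_v\le2n$, every $H$ with $\frac12\Delta^\alpha\preceq\Delta_H^\alpha\preceq2\Delta^\alpha$ has $\Omega(n^2)$ edges.*

**Proof** Let $n=2N$. In both cases the Löwner–Heinz inequality gives $\frac12L\preceq L_H\preceq2L$.

(a) Take $K_{N,N}$ with mass $100N^2$ on each left vertex and mass 1 on each right vertex. If $f$ is supported on the left and sums to zero, then $\|\Delta f\|_{2,\omega}=\|f\|_2/10$. Hence $|(L_Hf)(v)|\le\|f\|_2/5$ for each right vertex $v$. It follows that the $N$ weights from $v$ to the left all lie within $1/5$ of their mean.

Degrees in $H$ are at most $2N$, and the cut between the sides has weight at least $N^2/2$. So these means are at most 2 and average at least $1/2$. At least $N/7$ of them are therefore at least $1/4$, and the corresponding vertices are joined to the whole left side.

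(b) Join $N$ core vertices pairwise with weight $\gamma/N$, and attach a pendant vertex to each with weight 1. The core edges have Laplacian $\gamma\Pi$, where $\Pi$ subtracts the mean. Suppose that along a sequence $\gamma\to\infty$ there are admissible $\omega$ and $H$ with at most $N^2/2000$ edges.

Pendant vertices have degree at most 2 in $H$. Passing to a subsequence, we may assume that $\omega$ converges, that the core-to-pendant weights of $H$ converge to a matrix $B\ge0$, and that $\gamma^{-1}$ times the Laplacian of the core edges of $H$ converges to a Laplacian $Q$. Then $\frac12\Pi\preceq Q\preceq2\Pi$. Each of $\Delta$ and $\Delta_H$ has $N+1$ bounded eigenvalues, whose joint eigenspace tends to the space of functions constant on the core. The other eigenvalues are of order $\gamma$.

Fix $s\in\mathbb R^N$. Take the function equal to 0 on the core and to $s$ on the pendant vertices, and let $f$ be its projection onto the low eigenspace of $\Delta$. Then $\langle f,\Delta_H^\alpha f\rangle_\omega=O(1)$. So $\Delta_Hf$ is bounded, and its component in the high eigenspace of $\Delta_H$ is $O(\gamma^{1-\alpha/2})\to0$. Along a further subsequence, $\Delta f$ and $\Delta_Hf$ therefore tend to constants $a$ and $a'$ on the core. Restricting $f$ and $\omega$ to the core, these two statements read

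$$\gamma\Pi f\to s+a\omega,\qquad Q(s+a\omega)-Bs=a'\omega .$$

Thus the range of $B-Q$ lies in the span of $\omega$ and $Q\omega$, and $B-Q$ has rank at most 2.

This matrix has at most $3N^2/2000+N$ nonzero entries, and it is positive on every edge of $Q$. At most $0.06N+40$ of its rows have more than $N/40$ nonzero entries. The other rows are spanned by two of themselves, so they are supported on at most $N/20$ columns. Hence a set of at most $0.11N+40$ vertices meets every edge of $Q$. But $Q$ has degrees at most 2 and total edge weight at least $(N-1)/4$, so such a set has at least $(N-1)/8$ elements. For large $N$ this is a contradiction. Any sufficiently large $\gamma$ therefore gives the required graph. ■

### 4.4 Computation

The subgraphs of Section 4.2 can be found by a randomized procedure consisting of polynomially many linear programs and matrix computations. Lemmas 1 and 2 are used only in the analysis, while the proofs of Lemmas 3 and 4 are already such procedures.

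The minimax step can be avoided. Apply Lemma 3 with $\pi$ uniform on the sources $y$ not yet served, declare served those with $F_y\le2A_0$, and repeat. Each round serves at least half of the remaining sources. Adding up the spaces from all rounds gives (7) in dimension $O(\log^2n)$. The resulting $O(n\log^2n)$ constraints do not affect the edge counts.

## 5 Conclusions

On every graph the Laplacian controls a full second derivative, taken relative to tangent spaces of logarithmic dimension. Up to logarithms, no graph is worse in this respect than a grid. Second order penalties thus have the same meaning on graphs as in Euclidean space. After a small change of measure, which in general cannot be avoided, all the corresponding kernels are carried by one subgraph of nearly linear size. We have not determined the best power of $\log n$ in Theorem 1, nor whether the subgraphs can be found in nearly linear time.

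## A Directed Graphs

Random walks on link graphs, such as the one behind PageRank, are not reversible. Let $P$ be any irreducible transition matrix with stationary distribution $m$. Put $w_{vu}=m_vP_{vu}$ and $L=\operatorname{diag}(m)(I-P)$, and define $\nabla_vf$ as before, now along the outgoing edges.

Stationarity gives (1). Irreducibility shows that the null space of $L$ consists of the constants, so the functions $g_y$ exist and (4) holds. Apart from these facts, the proofs of Theorem 1 and Corollary 1 use only that the weights are nonnegative. Both results therefore hold for every irreducible finite Markov chain.

The same is true of Theorem 4. Give each directed edge its own variable $\delta_{vu}$, take $X_{vu}=e_vx_{vu}^\top$, and add $n$ constraints that preserve the incoming degrees. The estimates (10)–(12) are unchanged. We obtain a directed subgraph with $O(\eta^{-1}\varepsilon^{-2}n\log^5n)$ edges that satisfies (9), and hence preserves every singular value of $\Delta$ on $L_2(\omega)$ within a factor $1\pm\varepsilon$. Here $-\Delta$ generates the original walk in continuous time, with its holding times lengthened by a fraction of at most $\eta$ on average. The directed sparsifiers of Cohen et al. [2017] measure the error against the symmetrized Dirichlet form instead.
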